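# FROM WEAK TO STRONG CONSISTENCY FOR STRONGLY MIXING STATIONARY OBSERVATIONS, WITH NO MIXING RATE

Claude

*Autonomous unpublished manuscript*

We show that, for a stationary strongly mixing sequence, the sliding-block averages of polynomially many uniformly bounded statistics, of block length at most $n^{1-\gamma}$, approach their means uniformly and almost surely. No rate of mixing is needed, and polynomial growth cannot be relaxed. It follows that, on any family of such sequences, a parameter with a weakly consistent estimator has a strongly consistent one. If the marginal distribution is continuous and the empirical process has a continuous Gaussian limit, the blockwise bootstrap with a fixed number of such blocks, of growing length and centered at a median, is valid almost surely. If, in addition, Künsch's bootstrap is valid in probability for all block lengths in the usual range, a data-driven block length makes it valid almost surely. No deterministic block length in that range has this property.

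*AMS 2020 subject classifications.* Primary 60F15, 62G09; secondary 60G10, 62G20.

*Key words and phrases.* Strong mixing, strong consistency, maximal inequality, blockwise bootstrap, subsampling, empirical processes.

## 1. Introduction

Block methods estimate a sampling distribution by treating the stretches $(X_{i+1},\dots,X_{i+\ell})$ of one stationary series as replicates. They include the subseries method of Carlstein (1986), the blockwise bootstrap of Künsch (1989) and Liu and Singh (1992), and the subsampling of Politis and Romano (1994). Their validity *in probability* requires little. Politis and Romano assume essentially that the statistic has a limit law and that the strong mixing coefficients $\alpha(n)$ tend to zero. Radulović (1996) obtains a result of the same kind for the bootstrap of the mean.

*Almost sure* validity has been obtained under much stronger assumptions. Naik-Nimbalkar and Rajarshi (1994) prove both modes of convergence for the bootstrapped empirical process when $\sum(i+1)^7\alpha(i)^{1/2-\tau}<\infty$, with shorter blocks for the almost sure statement. Bühlmann (1994) allows longer blocks and Peligrad (1998) allows slower mixing; see also Shao and Yu (1993) for the mean. All these results for strongly mixing sequences prescribe a rate for $\alpha(n)$. The reason is that the statistic being averaged changes with $n$, so the ergodic theorem does not apply. The Borel–Cantelli lemma is used instead, and it charges a separate mixing error for each statistic.

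This leaves the question whether strong consistency really needs more than weak consistency. Under ergodicity alone it does. Yao (2026), disproving Conjecture 5.1 of Ryabko (2019), constructs two families of stationary ergodic laws that can be separated by a weakly consistent test but by no strongly consistent one.

In this paper we show that under strong mixing it does not. The main tool is a maximal inequality for a countable family of bounded block statistics in which the mixing coefficient appears once, whatever the number of statistics and of time scales. It gives a strong law with no mixing rate, and we determine exactly the block lengths and numbers of statistics for which that law holds. A median over sliding blocks then turns every weakly consistent estimator into a strongly consistent one. In particular, the implication conjectured by Ryabko is true for strongly mixing sequences.

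For the bootstrap, the results show that shortening the blocks is not the remedy. Without a mixing rate, Künsch's bootstrap can be valid in probability and fail almost surely, however slowly a prescribed block length grows. Almost sure validity is recovered by drawing a fixed number of blocks and centering at a median. When validity in probability holds throughout the usual range of block lengths, it is also recovered by choosing the block length from the data.

The closest earlier results that we know are of three kinds. For a single function, our inequality is a weak form of the Fuk–Nagaev inequality of Rio [(2017), Chapter 6]; applying that inequality to many functions multiplies the mixing term by their number. For one fixed class of functions, uniform strong laws without rates are due to Nobel and Dembo (1993) under absolute regularity and to Adams and Nobel (2010) for Vapnik–Chervonenkis classes under ergodicity. For growing blocks, Marton and Shields (1994) obtain almost sure results without rates for absolutely regular sequences on a finite alphabet. Their method compares the law of the sample with a product measure, which strong mixing does not permit.

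Section 2 contains the notation and the main results. Section 3 gives the preliminaries, chiefly the construction of one small set of times that accounts for the deviations of all the statistics. The main results are proved in Section 4.

## 2. Assumptions and main results

Let $\{X_n,\ n\ge1\}$ be a strictly stationary sequence with values in a measurable space $\mathcal X$. Put

$$\alpha(q)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ m\ge 1,\ A\in\sigma(X_i,\ i\le m),\ B\in\sigma(X_i,\ i\ge m+q)\big\}.$$

The sequence is *strongly mixing* if $\alpha(q)\to0$. A *block function of length* $\ell$ is a measurable map $f:\mathcal X^\ell\to[0,1]$. We write $Ef=Ef(X_1,\dots,X_\ell)$ and

$$A_nf=\frac1{n-\ell+1}\sum_{i=0}^{n-\ell}f(X_{i+1},\dots,X_{i+\ell}),\qquad n\ge \ell .$$

The first main result is the maximal inequality.

**THEOREM 2.1.** *For every $p\ge2$ there is a constant $C_p$, depending only on $p$, with the following property. Let $\{f_j\}$ be a finite or countable family of block functions of lengths $\ell_j$, and let $N_j\ge\ell_j$. Then, for every stationary sequence, every integer $q\ge1$ and every $\varepsilon\in(0,1]$,*

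$$P\Big[\sup_j\ \sup_{n\ge N_j}|A_nf_j-Ef_j|>\varepsilon\Big]\le\frac{C_p}{\varepsilon}\bigg\{\alpha(q)+\sum_j\Big(\frac{\ell_j+q}{\varepsilon^2N_j}\Big)^p\bigg\}.\tag{2.1}$$

The resulting strong law has an exact range.

**THEOREM 2.2.** *Let $\ell_j$ and $N_j\ge2\ell_j$, $j\ge1$, be positive integers.*

(a) *Suppose that*

$$\sum_j(\ell_j/N_j)^p<\infty\quad\text{for some } p\in(0,\infty).\tag{2.2}$$

*Then, for every stationary strongly mixing sequence and all block functions $f_j$ of lengths $\ell_j$,*

$$\sup_{n\ge N_j}|A_nf_j-Ef_j|\to0\quad\text{a.s. as } j\to\infty .$$

(b) *If (2.2) fails, there are a stationary strongly mixing sequence and block functions $f_j$ of lengths $\ell_j$ such that $Ef_j\to e^{-1}$ and, almost surely, $A_{N_j}f_j=1$ for infinitely many $j$.*

**COROLLARY 2.1.** *Let $\{X_n\}$ be stationary and strongly mixing, and let $0<\gamma<1$. Let $\mathcal F_n$ be a nonrandom class of at most $M_n$ block functions of lengths at most $n^{1-\gamma}$. If $M_n=O(n^c)$ for some $c$, then*

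$$\max_{f\in\mathcal F_n}|A_nf-Ef|\to0\quad\text{a.s.}\tag{2.3}$$

*If the integers $M_n$ are not $O(n^c)$ for any $c$, then (2.3) fails for some stationary strongly mixing sequence and some such classes, consisting of functions of length one.*

For independent observations and functions of length one, $\log M_n=o(n)$ is enough, by Hoeffding's inequality. The polynomial threshold is therefore an effect of the dependence.

We turn to estimation. Let $T_n=T_n(X_1,\dots,X_n)$ take values in a metric space $(\Theta,d)$; the distances that occur below are assumed measurable. Put $T_{\ell,i}=T_\ell(X_{i+1},\dots,X_{i+\ell})$. For $n\ge3$, let $m=m(n)$ be the largest power of two not exceeding $n/\log n$.

Around each of $T_{m,0},\dots,T_{m,n-m}$, take the smallest closed ball that contains more than half of these $n-m+1$ points. Let $\check T_n$ be the first of the points for which the radius is least. This is the metric median of Nemirovsky and Yudin (1983), applied to sliding blocks. Its definition does not involve the law of the observations.

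**THEOREM 2.3.** *Let $\{X_n\}$ be stationary and strongly mixing, and let $\theta\in\Theta$.*

(a) *If $\limsup_n P[d(T_n,\theta)>\rho_n]<\frac12$ for some numbers $\rho_n$, then almost surely*

$$d(\check T_n,\theta)\le3\rho_{m(n)}\quad\text{for all large } n.$$

*In particular, if $T_n\to\theta$ in probability, then $\check T_n\to\theta$ almost surely.*

(b) *Let $\Theta=\mathbb R$ and $0<\gamma<1$. Suppose that $\tau_n(T_n-\theta)$ has a limit law $G$, where $\tau_n>0$ and $\max_{\ell\le n^{1-\gamma}}\tau_\ell/\tau_{m(n)}\to0$. Then, almost surely, for every sequence $\ell=\ell(n)\to\infty$ with $\ell\le n^{1-\gamma}$, the empirical distribution of*

$$\tau_\ell\,(T_{\ell,i}-\check T_n),\qquad i=0,1,\dots,n-\ell,$$

*converges weakly to $G$.*

By (a), on any family of stationary strongly mixing laws, a parameter has a strongly consistent estimator if and only if it has a weakly consistent one. Taking $\Theta=\{0,1\}$ gives the same statement for tests. The condition on $\tau_n$ in (b) holds for every positive power of $n$. The null set in (b) does not depend on the sequence $\ell(n)$, which may therefore be chosen from the data.

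For the bootstrap, let $X_1$ be real valued with continuous distribution function $F$, and let $F_n$ be the empirical distribution function. We assume that

$$Z_n=\sqrt n\,(F_n-F)\Rightarrow Z\quad\text{in } D[-\infty,\infty],\tag{2.4}$$

where $Z$ is a centered Gaussian process with continuous paths. Let $\check F_n$ be the median defined above for $T_n=F_n$ and the supremum norm $\|\cdot\|$.

Let $H_i$ be the empirical distribution function of $X_{i+1},\dots,X_{i+\ell}$. Draw $S_1,\dots,S_k$ independently and uniformly from $\{0,\dots,n-\ell\}$, and put $F^*=k^{-1}\sum_{a=1}^kH_{S_a}$. Künsch's bootstrap process is

$$Z_n^*=\sqrt{k\ell}\,(F^*-E^*F^*),\qquad k=\lfloor n/\ell\rfloor ,$$

where $E^*$ denotes expectation given the data. Let $\mu_{n,\ell}$ be its conditional law, $\mu$ the law of $Z$ and $\pi$ the Prohorov metric. We call a nonrandom sequence $\ell(n)$ *standard* if $\ell(n)\to\infty$ and $\ell(n)=O(n^{1/2-\gamma})$ for some $\gamma>0$.

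Finally, let $\nu_n$ be the conditional law of $\sqrt\ell\,(H_{S_1}-\check F_n)$ for $\ell=\lfloor n^{1/3}\rfloor$. Let $\hat\ell_n$ be the smallest minimizer of $\pi(\mu_{n,\ell},\nu_n)$ over $1\le\ell\le n^{1/3}$.

**THEOREM 2.4.** *In parts (a) and (b), let $\{X_n\}$ be stationary and strongly mixing, with $F$ continuous, and let (2.4) hold.*

(a) *Fix $k\ge1$ and $0<\gamma<1$. Almost surely, for every sequence $\ell\to\infty$ with $\ell\le n^{1-\gamma}$, and conditionally on the data,*

$$\sqrt{k\ell}\,(F^*-\check F_n)\Rightarrow Z .$$

*On the same event, $\sqrt{k\ell}\,[T(F^*)-T(\check F_n)]\Rightarrow dT(F)\cdot Z$ for every real functional $T$ that is compactly differentiable at $F$ in the supremum norm.*

(b) *If $\pi(\mu_{n,\ell(n)},\mu)\to0$ in probability for every standard sequence, then $\pi(\mu_{n,\hat\ell_n},\mu)\to0$ almost surely.*

(c) *Let $\ell(n)$ be any standard sequence. There is a stationary strongly mixing sequence with uniform marginal which satisfies (2.4) and the hypothesis of (b), and for which the laws $\mu_{n,\ell(n)}$ are almost surely not tight.*

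## 3. Preliminaries

We use the elementary bound $|\operatorname{Cov}(U,V)|\le\alpha$ for $[0,1]$-valued variables that are measurable with respect to two $\sigma$-fields with mixing coefficient at most $\alpha$. It follows by writing $U=\int_0^1I[U>t]\,dt$, and likewise for $V$.

The first lemma says that the past and the future cannot both single out the same rare coordinate. The number of coordinates does not enter.

**LEMMA 3.1.** *Let $(\xi_a)$ and $(\zeta_a)$ be nonnegative random vectors with a common finite index set $\mathcal I$, measurable with respect to two $\sigma$-fields with mixing coefficient at most $\alpha$. Suppose that $\sum\xi_a\le1$, that $\sum\zeta_a\le1$ and that $P[\zeta_a>0]\le\beta$ for every $a$. Then*

$$E\sum_a\min(\xi_a,\zeta_a)\le2\beta\,E\sum_a\xi_a+8\alpha .$$

PROOF. Give $\mathcal I\times(0,1)$ the product $|\cdot|$ of counting and Lebesgue measure, and put

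$$U=\{(a,t):t<\xi_a\},\qquad V=\{(a,t):t<\zeta_a\}.$$

Then $|U\cap V|=\sum\min(\xi_a,\zeta_a)$. Let $\Pi$ be an independent Poisson process of unit intensity on this space, and put

$$\varphi=e^{|U|}I[\Pi\cap U=\emptyset],\qquad\psi=e^{|V|}I[\Pi\cap V=\emptyset].$$

These variables take values in $[0,e]$, so for fixed $\Pi$ their covariance is at most $e^2\alpha$. For fixed $U$ and $V$, the mean of $\varphi\psi$ over $\Pi$ is $e^{|U\cap V|}$. Hence, if $V'$ is a copy of $V$ independent of $U$,

$$Ee^{|U\cap V|}\le Ee^{|U\cap V'|}+e^2\alpha .$$

Now use $x\le e^x-1\le2x$ on $[0,1]$ and $E|U\cap V'|\le\beta E|U|$. □

With other constants, the lemma also follows from the Hilbert space covariance inequality of Dehling and Philipp (1982).

We now take the setting of Theorem 2.1, with a finite family $\{f_j\}$. Write

$$\alpha=\alpha(q),\qquad b_j=\ell_j+q,\qquad\Delta=\sum_j\Big(\frac{b_j}{\varepsilon^2N_j}\Big)^p,$$

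$$Y_{j,i}=f_j(X_{i+1},\dots,X_{i+\ell_j})-Ef_j,\qquad i\ge0 .$$

For a finite interval $I$ of nonnegative integers, $|I|$ is its cardinality and $\bar Y_j(I)$ is the average of $Y_{j,i}$ over $i\in I$.

**LEMMA 3.2.** *For every $j$ and $I$, $E|\bar Y_j(I)|\le(2b_j/|I|)^{1/2}+2\alpha$.*

PROOF. Let $Y_i'=E[Y_{j,i}\mid X_h,\ h\le i+1-q]$. Then

$$E|Y'_i|=2\operatorname{Cov}\big(Y_{j,i},I[Y'_i>0]\big)\le2\alpha.$$

The variables $Y_{j,i}-Y_i'$ are bounded by 1, and two of them are orthogonal if their indices differ by at least $b_j$. Their average over $I$ therefore has second moment at most $2b_j/|I|$. □

Put $s=2p$. Since $s>3$, we can fix an integer $K\ge6$ such that

$$(15K^{-1/3})^s\le\frac1{4K}.\tag{3.1}$$

Let $C_1=(3K^{2/3})^s$ and $\eta=1/(8C_1K^5)$. Until the end of the proof of Theorem 2.1, $C$ denotes constants that depend only on $p$. For $r\ge0$, put

$$d_{j,r}=\eta^{-1}\big(2b_j/K^r\big)^{1/2},\qquad\lambda_{j,r}=\varepsilon\max\big\{1,(N_j/K^r)^{2/3}\big\}.$$

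Then $\lambda_{j,r-1}\le K^{2/3}\lambda_{j,r}$. Also,

$$\frac{d_{j,r}}{\lambda_{j,r}}=\eta^{-1}\Big(\frac{2b_j}{\varepsilon^2N_j}\Big)^{1/2}\min\Big\{\Big(\frac{N_j}{K^r}\Big)^{1/2},\Big(\frac{K^r}{N_j}\Big)^{1/6}\Big\},$$

and summing two geometric series gives

$$\delta:=\sum_j\sum_{r\ge0}(d_{j,r}/\lambda_{j,r})^s\le C\Delta.\tag{3.2}$$

Fix an integer $R\ge1$. A *cell of level* $r$, $0\le r\le R$, is an interval $\{aK^r,\dots,(a+1)K^r-1\}$ contained in $\{0,\dots,K^R-1\}$. A cell $I$ of level $r\ge1$ is the union of $K$ cells $I_1,\dots,I_K$ of level $r-1$, its *children*, numbered from left to right.

**THEOREM 3.1.** *There is a random set $B\subset\{0,\dots,K^R-1\}$ such that*

$$E|B|\le C(\alpha+\Delta)K^R\tag{3.3}$$

*and, for every $j$ and every cell $I$ of level $r<R$,*

$$\bar Y_j(I)\le d_{j,r}+\lambda_{j,r}+\frac{2\alpha}\eta+\frac{|B\cap I|}{|I|}.\tag{3.4}$$

The proof is a stopping argument of Calderón–Zygmund type, run from small cells to large ones. A deviation confined to a few adjacent children is diluted in the parent. A deviation that is not diluted must occur, for the same $j$, on both sides of many time points. Lemma 3.1 shows that this is rare, and at each time point we apply it once, to all functions and all levels together.

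PROOF. *Step 1: Construction.* For a cell $I$ of level $r$, put

$$u_j(I)=\big(\bar Y_j(I)-d_{j,r}-2\alpha/\eta\big)_+ .$$

Then $0\le u_j(I)\le1$, and $u_j(I)=0$ if $|I|\le b_j$. In particular, $u_j$ vanishes at level 0. By Lemma 3.2 and Markov's inequality,

$$P[u_j(I)>0]\le\eta.\tag{3.5}$$

Since $\bar Y_j(I)$ is the mean of the $\bar Y_j(I_a)$, for $r\ge1$ we have

$$u_j(I)\le K^{-1}\sum_{a=1}^Ku_j(I_a)+d_{j,r-1}.\tag{3.6}$$

We define numbers $v_j(I)\in[0,u_j(I)]$ and loads $L_r(x)$ by induction on the level. Once $v_j(I)$ is defined for a cell of level $r$, we write

$$z_j(I)=\big(v_j(I)/\lambda_{j,r}\big)^s,\qquad w(I)=\sum_jz_j(I).$$

At level 0, put $v_j(I)=0$ and $L_0(x)=0$. For a cell $I$ of level $r\ge1$, put

$$L_r(x)=L_{r-1}(x)+\sum_{a=1}^Kw(I_a),\qquad x\in I .$$

Call $I$ *crowded* if more than $|I|/(2K)$ of its points satisfy $L_r(x)>1$. If $I$ is crowded, put $v_j(I)=0$ for all $j$. Otherwise put

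$$v_j(I)=\min\Big\{u_j(I),\ K^{-1}\sum_{a=1}^Kv_j(I_a)+d_{j,r-1}\Big\}.\tag{3.7}$$

Let $B$ be the union of the crowded cells.

The construction is local. Indeed, $v_j(I)$ is determined by the variables $u_{j'}(I')$ with $I'\subset I$, and these vanish unless $\ell_{j'}+q<|I|$. Therefore

$$v_j(I)\ \text{ is a function of }\ \{X_i:\ \min I<i\le\max I+|I|-q\}.\tag{3.8}$$

*Step 2: Proof of (3.4).* For every cell,

$$u_j(I)\le v_j(I)+|B\cap I|/|I| .$$

This is clear at level 0. It holds for a crowded cell because $u_j\le1$. For any other cell it follows by induction from (3.6) and (3.7).

Let $I$ have level $r<R$. If $v_j(I)>\lambda_{j,r}$, then $w(I)>1$. The parent of $I$ is then crowded, and so $I\subset B$. Whether or not this happens, we get $u_j(I)\le\lambda_{j,r}+|B\cap I|/|I|$, which gives (3.4).

*Step 3: Reduction to the total weight.* Let $W=\sum_Iw(I)|I|$, the sum being over all cells. This is a bounded random variable, and

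$$\sum_xL_R(x)\le KW.\tag{3.9}$$

The maximal crowded cells are disjoint. In each of them, a fraction greater than $1/(2K)$ of the points satisfy $L_R(x)>1$. Hence $|B|\le2K^2W$, and it remains to prove that $EW\le C(\alpha+\Delta)K^R$.

*Step 4: Dilution.* For nonnegative numbers $y_1,\dots,y_K$,

$$K^{-1}\sum_ay_a\le\frac5K\max_ay_a+\max_{a'\ge a+3}\min(y_a,y_{a'}).$$

To see this, note that at most five indices lie within distance 2 of a maximizing index, and that each of the remaining $y_a$ is bounded by the last term.

Let $I$ be a cell of level $r\ge1$ that is not crowded. Apply this inequality to $y_a=v_j(I_a)/\lambda_{j,r-1}$ in (3.7). Using $\lambda_{j,r-1}\le K^{2/3}\lambda_{j,r}$, the inequality $(x+y+z)^s\le3^s(x^s+y^s+z^s)$ and (3.1), and then summing over $j$, we obtain

$$w(I)\le\frac1{4K}\sum_aw(I_a)+C_1\sum_{a'\ge a+3}\sum_j\min\{z_j(I_a),z_j(I_{a'})\}+C_1\sum_j\Big(\frac{d_{j,r-1}}{\lambda_{j,r-1}}\Big)^s.\tag{3.10}$$

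*Step 5: The use of mixing.* Fix a point $x$. For $1\le r\le R$, let $I$ be the cell of level $r$ containing $x$, and let $I_c$ be its child containing $x$. Put

$$z^-_{j,r}(x)=\sum_{a\le c-2}z_j(I_a),\qquad z^+_{j,r}(x)=\sum_{a\ge c+1}z_j(I_a),\qquad L_r^\pm(x)=\sum_{h=1}^r\sum_jz^\pm_{j,h}(x).$$

Clearly $L_r^\pm(x)\le L_r(x)$. We stop the two sides separately, by defining

$$\xi_{j,r}=z^-_{j,r}(x)\,I[L^-_r(x)\le1],\qquad\zeta_{j,r}=z^+_{j,r}(x)\,I[L^+_r(x)\le1].$$

Each of these two arrays has total sum at most $\min\{1,L_R(x)\}$.

If $a\le c-2$, then $\max I_a+|I_a|<x$. If $a\ge c+1$, then $\min I_a>x$. By (3.8), the whole array $\xi$ is thus a function of $\{X_i,\ i\le x-q\}$, and the whole array $\zeta$ is a function of $\{X_i,\ i>x\}$. Moreover, $P[\zeta_{j,r}>0]\le K\eta$, by (3.5) and $v_j\le u_j$. Put $\Psi_r(x)=\sum_j\min(\xi_{j,r},\zeta_{j,r})$. Lemma 3.1, with the pairs $(j,r)$ as indices, gives

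$$E\sum_{r=1}^R\Psi_r(x)\le2K\eta\,EL_R(x)+8\alpha.\tag{3.11}$$

*Step 6: Conclusion.* Let $I$ be a cell of level $r\ge1$ that is not crowded, and let $a'\ge a+3$. The child $I_{a+2}$ has $|I|/K$ points, so at least $|I|/(2K)$ of them satisfy $L_r(x)\le1$. At each such point,

$$\sum_j\min\{z_j(I_a),z_j(I_{a'})\}\le\Psi_r(x).$$

There are at most $K^2/2$ pairs $(a,a')$. Hence

$$|I|\sum_{a'\ge a+3}\sum_j\min\{z_j(I_a),z_j(I_{a'})\}\le K^3\sum_{x\in I}\Psi_r(x).$$

Crowded cells and cells of level 0 have $w(I)=0$. Multiplying (3.10) by $|I|$ and summing over the other cells, we get

$$W\le\tfrac14W+C_1K^3\sum_x\sum_{r=1}^R\Psi_r(x)+C_1\delta K^R .$$

Take expectations and use (3.11) and (3.9). This gives

$$EW\le\big(\tfrac14+2C_1K^5\eta\big)EW+\big(8C_1K^3\alpha+C_1\delta\big)K^R .$$

The coefficient of $EW$ on the right is $\frac12$. By (3.2), $EW\le C(\alpha+\Delta)K^R$, as required. □

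The last lemma is needed for Theorem 2.2(b). It provides a point process with polynomially likely long gaps whose two halves are nearly uncorrelated. The maximal correlation of two $\sigma$-fields is the supremum of the correlations of square integrable variables measurable with respect to them.

**LEMMA 3.3.** *For $p\ge2$, consider the stationary renewal process on $\mathbb R$ with gap density $(p+1)(1+t)^{-p-2}$, $t>0$. It has no point in $(0,t]$ with probability $(1+t)^{-p}$. The maximal correlation $\rho(p)$ between its restrictions to $(-\infty,0]$ and $(0,\infty)$ tends to 0 as $p\to\infty$.*

PROOF. The mean gap is $1/p$. The distances $D_-$ and $D_+$ from 0 to the nearest points on the two sides therefore have joint and marginal densities

$$g(a,b)=p(p+1)(1+a+b)^{-p-2},\qquad g(a)=p(1+a)^{-p-1}.$$

This gives the first claim. The other gaps are independent of each other and of $(D_-,D_+)$. Thus $\rho(p)$ is the maximal correlation of $D_-$ and $D_+$.

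Substitute $1+a=e^{x/p}$ and $1+b=e^{y/p}$. The marginals become standard exponential, and the density of the pair with respect to their product is

$$\kappa_p(x,y)=\frac{p+1}p\,\frac{e^{(x+y)(p+1)/p}}{(e^{x/p}+e^{y/p}-1)^{p+2}} .$$

This kernel is symmetric. Schur's test with the weight $e^{y/2}$ gives

$$\rho(p)\le\sup_{x\ge0}\ e^{-x/2}\int_0^\infty|\kappa_p(x,y)-1|\,e^{-y/2}\,dy.\tag{3.12}$$

Fix $x_0>0$. We have $\kappa_p(x,y)\le2e^{2x}$, and $\kappa_p\to1$ uniformly on compact sets. By dominated convergence, the supremum over $x\le x_0$ tends to 0.

Given $D_-=a$, the variable $D_+$ is distributed as $(1+a)(e^{Y/(p+1)}-1)$, with $Y$ standard exponential. Therefore

$$e^{-x/2}\int_0^\infty\kappa_p(x,y)e^{-y/2}dy=E\big(e^{-x/p}+e^{Y/(p+1)}-1\big)^{p/2}.$$

The right side decreases in $x$. At $x_0$ it tends to $Ee^{(Y-x_0)/2}=2e^{-x_0/2}$, since the integrand is dominated by $e^{Y/2}$. It follows from (3.12) that $\limsup_p\rho(p)\le4e^{-x_0/2}$, and $x_0$ is arbitrary. □

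## 4. Proofs of the main results

PROOF OF THEOREM 2.1. It is enough to prove (2.1) with the threshold $\varepsilon$ on the left replaced by $C\varepsilon$, since $\varepsilon$ can then be rescaled. We may assume that $\alpha\le\varepsilon$ and that $2b_j\le\varepsilon^2N_j$ for all $j$, for otherwise the right side is at least 1 when $C_p\ge2^p$. By monotone convergence we may also assume that the family is finite and restrict $n$ to $n\le n_0$.

Take $R$ with $K^R>n_0$, and let $B$ be as in Theorem 3.1. Let $0\le x<K^R-n_0$ and $N_j\le n\le n_0$. Consider the interval $J=\{x,\dots,x+n-\ell_j\}$, for which $|J|\ge N_j/2$. The maximal cells contained in $J$ partition it. There are at most $2K$ of them at each level, and their levels satisfy $K^r\le|J|<K^R$. Summing (3.4) over these cells, with weights $|I|$, gives

$$|J|\,\bar Y_j(J)\le C\big\{(b_j|J|)^{1/2}+\varepsilon|J|+\varepsilon N_j^{2/3}|J|^{1/3}+\alpha|J|\big\}+|B\cap J|\le C_2\varepsilon|J|+|B\cap J|,$$

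where $C_2$ depends only on $p$.

Call $x$ *bad* if $\bar Y_j(J)>(C_2+1)\varepsilon$ for some such $j$ and $n$. A bad point is the left end of an interval $J$ with $|B\cap J|>\varepsilon|J|$. Select such an interval for the leftmost bad point, then one for the leftmost bad point not yet covered, and so on. The selected intervals are disjoint and cover the bad points. Thus there are at most $|B|/\varepsilon$ bad points.

By stationarity, all the points $x$ are bad with the same probability. Hence, by (3.3),

$$P\Big[\max_j\max_{N_j\le n\le n_0}(A_nf_j-Ef_j)>(C_2+1)\varepsilon\Big]\le\frac{C(\alpha+\Delta)K^R}{\varepsilon(K^R-n_0)} .$$

Let $R\to\infty$, and apply the same bound to the functions $1-f_j$. □

PROOF OF THEOREM 2.2. (a) We may take $p\ge2$ in (2.2). Apply (2.1) to $\{f_j,\ j\ge j_0\}$ and let $j_0\to\infty$. Since $\ell_j+q\le(1+q)\ell_j$, the sum in (2.1) tends to 0. Therefore

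$$P\Big[\limsup_{j\to\infty}\ \sup_{n\ge N_j}|A_nf_j-Ef_j|>\varepsilon\Big]\le C_p\,\alpha(q)/\varepsilon .$$

Now let $q\to\infty$.

(b) The series in (2.2) diverges for every $p$. We can therefore choose $p_j\ge2$ tending to infinity so slowly that $\sum(\ell_j/N_j)^{p_j}=\infty$. Take independent renewal processes as in Lemma 3.3, the $j$th with parameter $p_j$, and dilate the $j$th by the factor $p_j\ell_j$. Let $X_i^{(j)}$ be the indicator that it has a point in $(i-1,i]$, and let $X_i=(X_i^{(j)})_{j\ge1}$.

Each coordinate sequence is strongly mixing, because the forward recurrence time of a renewal process with an absolutely continuous gap law of finite mean converges in total variation [Asmussen (2003), Chapter VII]. Denote its coefficients by $\alpha_j(q)$. When independent pairs of $\sigma$-fields are joined, the strong mixing coefficient is at most the sum of the individual coefficients, and the maximal correlation is the supremum of the individual ones [Bradley (2005), Section 5]. The maximal correlation also bounds the mixing coefficient. Hence, for every $j_0$,

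$$\alpha(q)\le\sum_{j\le j_0}\alpha_j(q)+\sup_{j>j_0}\rho(p_j).$$

By Lemma 3.3, $\{X_n\}$ is strongly mixing.

Let $f_j$ be the indicator that the $j$th coordinate vanishes throughout a block of length $\ell_j$. Then $Ef_j=(1+1/p_j)^{-p_j}\to e^{-1}$. Since $1+x/p\le x$ for $x,p\ge2$,

$$P[A_{N_j}f_j=1]=\Big(1+\frac{N_j}{p_j\ell_j}\Big)^{-p_j}\ge\Big(\frac{\ell_j}{N_j}\Big)^{p_j}.$$

These events are independent, so almost surely infinitely many of them occur. □

PROOF OF COROLLARY 2.1. List the pairs $(n,f)$, with $n$ large and $f\in\mathcal F_n$, in order of increasing $n$, and give each the value $N_j=n$. The series in (2.2) is at most $\sum M_nn^{-\gamma p}$, which converges for large $p$. Theorem 2.2(a) gives (2.3).

For the converse, take $M_n$ indices with $\ell_j=1$ and $N_j=n$, for each $n\ge2$. If $M_n$ is not polynomially bounded, then $\sum M_nn^{-p}=\infty$ for all $p$, and Theorem 2.2(b) applies. □

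PROOF OF THEOREM 2.3. (a) For $j\ge3$, let $\ell_j=2^j$ and $f_j=I[d(T_{\ell_j},\theta)>\rho_{\ell_j}]$. Let $N_j$ be the first $n$ with $m(n)\ge2^j$. Then

$$\ell_j/N_j\le1/\log N_j\le1/(j\log2),$$

so (2.2) holds with $p=2$. By Theorem 2.2(a), almost surely, for all large $n$, more than half of the points $T_{m,i}$ lie within $\rho_m$ of $\theta$, where $m=m(n)$.

The ball of radius $2\rho_m$ around any of these points contains all of them. The ball around $\check T_n$ therefore has radius at most $2\rho_m$. It contains more than half of all the points, and hence one within $\rho_m$ of $\theta$. Thus $d(\check T_n,\theta)\le3\rho_m$. For the last assertion, take $\rho_n$ equal to an arbitrary positive rational constant.

(b) Let $x$ be a continuity point of $G$. For large $\ell$, put

$$f_\ell=I[\tau_\ell(T_\ell-\theta)\le x],\qquad N_\ell=\lceil\ell^{1/(1-\gamma)}\rceil .$$

Condition (2.2) holds, and $Ef_\ell\to G(x)$. Hence $\sup_{n\ge N_\ell}|A_nf_\ell-G(x)|\to0$ almost surely, simultaneously for $x$ in a countable dense set of continuity points. This proves the assertion with $\theta$ in place of $\check T_n$.

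By tightness, part (a) applies with $\rho_n=c/\tau_n$ for some large $c$. Thus $\max_{\ell\le n^{1-\gamma}}\tau_\ell|\check T_n-\theta|\to0$ almost surely, and the change of center has no effect. □

PROOF OF THEOREM 2.4. (a) The Skorokhod space is Polish, so weak convergence on it is determined by countably many continuous functions $\varphi$ with values in $[0,1]$. Apply Theorem 2.2(a) to $f_\ell=\varphi(Z_\ell)$ for each of them, with $N_\ell$ as in the preceding proof. Almost surely, along every sequence $\ell$ in the stated range, the conditional law of $\sqrt\ell\,(H_{S_1}-F)$ then converges to $\mu$.

The $k$ blocks are conditionally independent, and the normalized sum of $k$ independent copies of $Z$ has law $\mu$. Since $Z$ has continuous paths, it follows that $\sqrt{k\ell}\,(F^*-F)\Rightarrow Z$.

By (2.4) and Theorem 2.3(a), $\|\check F_n-F\|=O((\log n/n)^{1/2})$ almost surely. Hence $\sqrt{k\ell}\,\|\check F_n-F\|\to0$, and the first assertion follows. Compact differentiability at $F$ and the ordinary delta method [Gill (1989)] give

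$$\sqrt{k\ell}\,[T(F^*)-T(F)]\Rightarrow dT(F)\cdot Z,\qquad\sqrt{k\ell}\,[T(\check F_n)-T(F)]\to0 .$$

This proves the second assertion.

(b) We first show that, for fixed $\ell$, $\mu_{n,\ell}$ converges almost surely to the law $\mu_\ell$ of a continuous centered Gaussian process with the covariance of $Z_\ell$.

A strongly mixing sequence is ergodic, so the conditional covariances at rational points converge almost surely to those of $Z_\ell$. Lindeberg's theorem gives convergence of the corresponding finite dimensional distributions. Further, $Z_n^*$ is $\ell^{-1/2}$ times the sum, over $r=1,\dots,\ell$, of the empirical processes of the conditionally i.i.d. variables $X_{S_1+r},\dots,X_{S_k+r}$. Each of these processes is distributed as a uniform empirical process composed with a distribution function that converges uniformly to $F$, almost surely. Each is therefore tight with continuous limits, and so is their sum. This proves the claim.

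Choose a nondecreasing sequence $\ell(n)\le n^{1/3}$ that takes every positive integer value and grows so slowly that $\pi(\mu_{n,\ell(n)},\mu_{\ell(n)})\to0$ in probability. This sequence is standard, so the hypothesis implies that $\pi(\mu_\ell,\mu)\to0$ as $\ell\to\infty$.

By (a), $\pi(\nu_n,\mu)\to0$ almost surely. For fixed $\ell$ and $n\ge\ell^3$, the definition of $\hat\ell_n$ gives

$$\pi(\mu_{n,\hat\ell_n},\mu)\le\pi(\mu_{n,\ell},\mu)+2\pi(\nu_n,\mu).$$

Let $n\to\infty$ and then $\ell\to\infty$.

(c) Choose $n_1\ge4$ and $n_{j+1}\ge2n_j$ so that $\ell_j=\ell(n_j)$ satisfies $\ell_j^2\le n_j$ and $\ell_{j+1}\ge2\ell_j$. Put $h_j=\lceil\sqrt j\,n_j/\ell_j^2\rceil$.

We divide the integers into independent cycles, and the cycles into groups. With probability $1/(jn_j)$, a cycle has *type* $j$ and consists of $h_j$ consecutive groups of $8\ell_j$ points each. With the remaining probability, which is at least $\frac12$, it is a single group of one point. The mean cycle length $\bar m$ is at most $1+\sum16/(\sqrt j\,\ell_j)<\infty$, so the partition has a stationary version.

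Independently of it, take i.i.d. uniform variables $U_i$. Obtain $\{X_i\}$ by sorting the $U_i$ in increasing order within each group. The sequence $\{X_i\}$ is stationary and regenerative, with aperiodic cycle length of finite mean, and hence is strongly mixing. Sorting preserves sums over cycles, so the marginal is uniform.

Let $\Gamma_i$ be the size of the group containing $i$. Then $P[\Gamma_i=8\ell_j]\le16/(\sqrt j\,\ell_j)$. Since the $\ell_j$ grow at least geometrically,

$$\frac{E\min(\Gamma_1,\ell)^2}\ell\le\frac1\ell+C\sum_jj^{-1/2}\min\Big(\frac{\ell_j}\ell,\frac\ell{\ell_j}\Big)\to0\quad\text{as }\ell\to\infty.\tag{4.1}$$

Use a superscript $U$ for quantities computed from the unsorted sequence. Sorting affects the contents of a block only through the groups at its two ends. Thus

$$\ell\,(H_i-H_i^U)=Q_i^+-Q_i^-,$$

where $Q_i^\pm$ are nondecreasing functions with values in $[0,V_i]$, and $V_i=\min(\Gamma_{i+1},\ell)+\min(\Gamma_{i+\ell},\ell)$. Taking $\ell=n$ gives $\|Z_n-Z_n^U\|=O_P(n^{-1/2})$. So (2.4) holds, with $Z$ a Brownian bridge.

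For either sign, the functions $i\mapsto Q^\pm_i(t)$, indexed by $t$, are linearly ordered and have envelope $V_i$. The maximal inequality for VC-subgraph classes [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1] gives, with an absolute constant $C$,

$$E^*\Big\|\sum_{a=1}^k\big(Q^\pm_{S_a}-E^*Q^\pm_{S_a}\big)\Big\|\le C\big(k\,E^*V_{S_1}^2\big)^{1/2}.$$

Here $E^*$ integrates over the $S_a$ only. If the same $S_a$ are used for both sequences, then (4.1) shows that

$$E\|Z_n^*-Z_n^{*U}\|\le C(EV_0^2/\ell)^{1/2}\to0$$

along every standard sequence. For i.i.d. uniform observations, the conditional law of $Z_n^{*U}$ converges almost surely to that of the Brownian bridge along every standard sequence [Bühlmann (1994)]. Hence the hypothesis of (b) holds.

It remains to prove the almost sure failure. Call a group of size $8\ell_j$ *low* if at least $2\ell_j$ of its values are at most $\frac12$. The probability of this tends to 1. Number the cycles that start after time 0. Let $\Omega_j$ be the event that one of those numbered in $(n_j/(4\bar m),\,n_j/(2\bar m)]$ has type $j$ and has at least half of its groups low.

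These ranges of cycles are disjoint, so the $\Omega_j$ are independent. Also, $P(\Omega_j)\ge c/j$ for some $c>0$ and all large $j$. Hence infinitely many $\Omega_j$ occur, almost surely. By the strong law for the cycle lengths, the cycles in question lie within $\{1,\dots,n_j\}$ for all large $j$.

On $\Omega_j$, at least $h_j\ell_j/2$ blocks of length $\ell_j$ then have $H_i(\frac12)=1$. On the other hand, $E^*F^*(\frac12)\to\frac12$ almost surely, because $\|E^*F^*-F_n\|=O(\ell/n)$. Almost surely, therefore, for infinitely many $j$,

$$\operatorname{Var}^*Z^*_{n_j}(\tfrac12)=\frac{\ell_j}{n_j-\ell_j+1}\sum_{i=0}^{n_j-\ell_j}\big[H_i(\tfrac12)-E^*F^*(\tfrac12)\big]^2\ge\frac{h_j\ell_j^2}{10\,n_j}\ge\frac{\sqrt j}{10}.$$

The conditionally independent summands of $Z_n^*(\frac12)$ are bounded by $(\ell/k)^{1/2}\to0$. By Lindeberg's theorem, $Z^*_{n_j}(\frac12)$ divided by its conditional standard deviation is asymptotically standard normal along these $j$. The conditional laws are thus not tight. □

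REMARK 4.1. Let $\{X_n\}$ be real valued, stationary and strongly mixing, and suppose that $\sqrt n(\bar X_n-\theta)\Rightarrow N(0,\sigma^2)$. By Theorem 2.3(b), the interquartile range of the normalized block sums $\ell^{-1/2}(X_{i+1}+\dots+X_{i+\ell})$, divided by that of the standard normal law, converges to $\sigma$ almost surely whenever $\ell\to\infty$ and $\ell\le n^{1-\gamma}$. No moment condition, mixing rate or centering is needed. The use of the interquartile range for such purposes goes back to Parr (1985); see also Remark 4.2 of Naik-Nimbalkar and Rajarshi (1994).

REMARK 4.2. The sharpness in Theorem 2.2 concerns general block functions. We do not claim that the range $\ell\le n^{1-\gamma}$ is the largest possible for the empirical process. For example, if $\ell$ is restricted to powers of two, the same proof of Theorem 2.4(a) allows $\ell\le n/(\log n)^2$. Likewise, Theorem 2.4(b) asserts only the consistency of the rule $\hat\ell_n$, and says nothing about its accuracy.

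## REFERENCES

ADAMS, T. M. and NOBEL, A. B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* **38** 1345–1367.

ASMUSSEN, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer, New York.

BRADLEY, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

BÜHLMANN, P. (1994). Blockwise bootstrapped empirical process for stationary sequences. *Ann. Statist.* **22** 995–1012.

CARLSTEIN, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* **14** 1171–1179.

DEHLING, H. and PHILIPP, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10** 689–701.

GILL, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part I). *Scand. J. Statist.* **16** 97–128.

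KÜNSCH, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* **17** 1217–1241.

LIU, R. Y. and SINGH, K. (1992). Moving blocks jackknife and bootstrap capture weak dependence. In *Exploring the Limits of Bootstrap* (R. LePage and L. Billard, eds.) 225–248. Wiley, New York.

MARTON, K. and SHIELDS, P. C. (1994). Entropy and the consistent estimation of joint distributions. *Ann. Probab.* **22** 960–977. [Correction (1996) **24** 541–545.]

NAIK-NIMBALKAR, U. V. and RAJARSHI, M. B. (1994). Validity of blockwise bootstrap for empirical processes with stationary observations. *Ann. Statist.* **22** 980–994.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

NOBEL, A. and DEMBO, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* **17** 169–172.

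PARR, W. C. (1985). The bootstrap: some large sample theory and connections with robustness. *Statist. Probab. Lett.* **3** 97–100.

PELIGRAD, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. *Ann. Probab.* **26** 877–901.

POLITIS, D. N. and ROMANO, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22** 2031–2050.

RADULOVIĆ, D. (1996). The bootstrap of the mean for strong mixing sequences under minimal conditions. *Statist. Probab. Lett.* **28** 65–72.

RIO, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

RYABKO, D. (2019). *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series.* Springer, Cham.

SHAO, Q.-M. and YU, H. (1993). Bootstrapping the sample means for stationary mixing sequences. *Stochastic Process. Appl.* **48** 175–190.

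VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

YAO, S. (2026). Weak but not strong asymptotic testability. Preprint, arXiv:2607.26476.
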